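# Does FairRIC Settle? Oscillations around Fractional Optima under I.I.D. Linear Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—FairRIC assigns virtualized base stations (vBSs) to shared processing units (PUs) by coupling exponential weights with a closed-form fairness price. Its regret guarantee leaves open whether the assignment converges. We answer this for the algorithm without budget constraints, under i.i.d. linear utilities whose mean has a unique, strictly complementary α-fair optimum (α > 0). If the optimum gives each vBS one PU, FairRIC converges to it. If it splits a vBS between PUs, and the noise affects the comparison of those PUs, FairRIC almost surely does not converge. Around slot $T$, the cumulative service then swings by order $T^{3/4}$ instead of $\sqrt T$, and the expected fairness regret reaches order $T^{-1/2}$. For a single split, we find the joint limit distribution of the last allocation and the service lag, and the exact regret constant. Finally, for a known horizon, a monitored variant has lag $\mathcal O(\sqrt T)$ and expected regret $\mathcal O(1/T)$ in the same setting, and loses only a logarithmic factor in worst-case primal regret.**

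## I. Introduction

When several vBSs share the PUs of an O-Cloud, a controller must decide in every slot where each load is decoded. Aslan et al. [1] proposed FairRIC for this task. Its primal step is Follow-The-Regularized-Leader (FTRL) with an entropic regularizer. Its dual step sets the price of each vBS to a negative power of the average utility accrued so far. Both steps have closed forms, which makes millisecond decisions possible.

The authors note that this dual step resembles the proportional fair scheduler. That scheduler is well understood in stationary environments, where its throughputs converge to the fair optimum [2], [3]. It is natural to ask how FairRIC behaves there. Do its assignment probabilities converge? Once the network has run for a long time, does a vBS receive its fair rate over the next few minutes? A regret bound cannot tell, because it concerns only averages over the whole horizon.

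Earlier results point both ways. No-regret dynamics can cycle in zero-sum games [4], and can fail to converge in $2\times2$ games with sampled actions [5]. However, FairRIC's objective is strongly concave in the utilities, and its dual step is Follow-The-Leader on strongly convex losses. One might expect this curvature to stabilize it.

This paper shows that it does not. We study unconstrained FairRIC with i.i.d. linear utilities and a nondegenerate optimum. Linear utilities are the case in which the guarantee of [1] has no quantization error. Our results are the following.

- For any number of vBSs and PUs, FairRIC converges if the optimum is integral. If the optimum is fractional and the noise affects the split, FairRIC almost surely does not converge, and the service lag has order $T^{3/4}$ (Theorem 1).
- For one such split, the allocation and the rescaled lag converge in distribution to an explicit non-Gaussian law. Almost surely, the allocation returns arbitrarily close to every possible split (Theorem 2).
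- The oscillation can be removed at a logarithmic cost in worst-case primal regret, when the horizon is known (Proposition 1).

The non-convergence results of [4], [5] do not say how the iterates are distributed. To our knowledge, Theorem 2 is the first explicit limit law for the last iterate of a non-convergent primal-dual learner at the standard $1/\sqrt t$ learning rate.

## II. System Model & Problem Statement

**Background.** There are $I$ vBSs and $J$ PUs. An allocation $x$ belongs to $\mathcal X^c$, the product of $I$ probability simplices, and $x_{ij}$ is the probability that vBS $i$ uses PU $j$. The utility vector in slot $t$ is $U_tx$. The matrices $U_t\in\mathbb R_{\ge0}^{I\times IJ}$ are i.i.d. with mean $A$, and
$$0<u_{\min}\le (U_tx)_i\le u_{\max}\qquad\text{for all } i \text{ and } x\in\mathcal X^c .$$
The placement of one vBS may therefore affect the utility of another. For $\alpha>0$, $F_\alpha$ is the α-fairness function, with $\nabla F_\alpha(u)=u^{-\alpha}$ coordinatewise.

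**Notation.** We write $g_{1:t}=\sum_{\tau\le t}g_\tau$, $\bar U_t=U_{1:t}/t$ and $\Delta X_t=X_{t+1}-X_t$. The operator $\mathbb E_t$ conditions on the first $t$ slots, and KL is relative entropy summed over the vBSs. Constants $c,C$ may depend on the instance but not on time.

We write $X_t=\mathcal O^*(t^a)$ if $t^{-a}X_t$ is bounded in $L^m$ for every $m<\infty$. Such bounds can be multiplied, added and conditioned. By a union bound, they also hold for the maximum over $[T,2T]$, with an arbitrarily small loss in the exponent. A martingale with bounded increments is $\mathcal O^*(\sqrt t)$. Proofs are deferred to the appendix.

**Algorithm 1** Unconstrained FairRIC [1, Alg. 1], with prices $w_t=-\theta_{t+1}$

> **Require:** $\eta>0$, $\hat x_1\in\mathcal X^c$, $w_0>0$. For $t=1,2,\dots$:
> 1. Sample a discrete assignment $x_t$ with mean $\hat x_t$, then observe $U_t$.
> 2. Set $g_t=U_t^\top w_{t-1}$ and $\eta_t=\eta\big(\sum_{\tau\le t}\|g_\tau\|_\infty^2\big)^{1/2}$.
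> 3. Set $\bar u_t=\frac1t\sum_{\tau\le t}U_\tau\hat x_\tau$ and $w_t=\bar u_t^{-\alpha}$.
> 4. Set $\hat x_{t+1,ij}\propto\exp(g_{1:t,ij}/\eta_t)$, normalized over $j$.

Our results hold for every $\eta>0$. Let $x^*$ maximize $F_\alpha(Ax)$ over $\mathcal X^c$, and put $u^*=Ax^*$ and $w^*=(u^*)^{-\alpha}$. We study the *service lag* and the fairness regret of [1]:
$$D_T=\sum_{t\le T}(U_tx_t-u^*),\qquad \mathcal R_{T,\alpha}=\max_{x\in\mathcal X^c}F_\alpha(\bar U_Tx)-F_\alpha\Big(\frac1T\sum_{t\le T}U_tx_t\Big).$$
The following condition, which excludes ties, is in force whenever the utilities are i.i.d.

**Assumption 1.** The optimum $x^*$ is unique. For each $i$, the maximum of $(A^\top w^*)_{ij}$ over $j$ is attained only where $x^*_{ij}>0$.

*1) Splits:* For each vBS $i$, fix a reference PU $j(i)$ with $x^*_{ij(i)}>0$. Every other pair $(i,j)$ with $x^*_{ij}>0$ is a *split*. Let $k$ be the number of splits, and let $E$ be the $IJ\times k$ matrix with columns $e_{ij}-e_{ij(i)}$. Define
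$$\zeta_t=E^\top U_t^\top w^*,\qquad \Gamma=\mathbb E[\zeta_t\zeta_t^\top],\qquad \kappa=\eta\sqrt{\mathbb E\|U_t^\top w^*\|_\infty^2},$$
$$Q=\alpha\,(AE)^\top\operatorname{diag}\big((u^*)^{-1-\alpha}\big)AE .$$
Thus $\Gamma$ is the noise in the comparison of the PUs in use, and $Q$ is the curvature of fairness along the splits. Optimality gives $\mathbb E\zeta_t=E^\top A^\top w^*=0$. Uniqueness makes $AE$ injective, so $Q$ is positive definite.

*2) A priori bounds:* Let $B(u)=F_\alpha(u^*)+w^{*\top}(u-u^*)-F_\alpha(u)$. This function is convex, and comparable to $\|u-u^*\|^2$ on $[u_{\min},u_{\max}]^I$.

**Lemma 1.** Alg. 1 satisfies $\eta_t\,\mathrm{KL}(x^*\|\hat x_{t+1})+tB(\bar u_t)=\mathcal O^*(\sqrt t)$. Moreover,
$$w_t=w^*+\mathcal O^*(t^{-1/4}),\qquad \eta_t=\kappa\sqrt t+\mathcal O^*(t^{1/4}),$$
and the mass of $\hat x_t$ outside the support of $x^*$ is $\mathcal O^*(t^{-2})$.

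*3) Two time scales:* Suppose $k\ge1$. For $q\in\mathbb R^k$, let $x(q)$ be the allocation on the support of $x^*$ whose log-odds against the reference PUs are $q$. Put $V(q)=\mathrm{KL}(x^*\|x(q))$, a sum of log-sum-exp functions plus an affine term. Then
$$x(q)=x^*+E\nabla V(q).$$
The Hessian of $V$ is positive definite, and its derivatives of positive order are bounded. It vanishes at a single point $q^*$, and $V(q)\ge c\|q\|-C$.

Define the state $z_t=(q_t,p_t)$ and its *energy* $h_t$ by
$$q_t=\frac{E^\top g_{1:t}}{\eta_t},\qquad p_t=t^{-3/4}\sum_{\tau<t}\nabla V(q_\tau),\qquad h_t=\frac{\eta_tV(q_t)+tB(\bar u_t)}{\sqrt t}.$$
Their evolution is described by
$$H=\kappa V(q)+\tfrac12p^\top Qp,\qquad v=\big(-Qp/\kappa,\ \nabla V(q)\big),$$
$$a=\nabla V^\top\Gamma\nabla V,\qquad b=\frac{\operatorname{tr}(\Gamma\nabla^2V)}{2\kappa}-\frac\kappa2\,q^\top\nabla V-\frac34\,p^\top Qp .$$
The vector field $v$ is Lipschitz, is divergence-free and conserves $H$.

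**Lemma 2.** If $k\ge1$, then $z_t=\mathcal O^*(1)$ and
$$D_t=t^{3/4}AEp_t+\mathcal O^*(\sqrt t),\qquad h_t=H(z_t)+\mathcal O^*(t^{-1/4}).\tag{1}$$
There are martingale differences $\xi_{t+1}$, bounded by $C/\sqrt t$, with
$$\Delta z_t=t^{-3/4}v(z_t)+\xi_{t+1}+\mathcal O^*(1/t).\tag{2}$$
Finally, $\Delta h_t=\mathcal O^*(t^{-1/2})$ and
$$\mathbb E_t\Delta h_t=\frac{b(z_t)}t+\mathcal O^*(t^{-5/4}),\qquad \mathbb E_t(\Delta h_t)^2=\frac{a(z_t)}t+\mathcal O^*(t^{-5/4}).\tag{3}$$

So the state moves along a level set of $H$ over about $t^{3/4}$ slots, while the level itself changes over about $t$ slots. Let $\mathcal W_T=\{T,\dots,T+\lfloor T^{3/4}\rfloor\}$.

**Theorem 1.** Run Alg. 1 on i.i.d. linear utilities satisfying Assumption 1.

(i) If $k=0$, then $\hat x_t\to x^*$ almost surely, $\mathbb E\|D_T\|^2=\mathcal O(T)$ and $\mathbb E[\mathcal R_{T,\alpha}]=\mathcal O(1/T)$.

(ii) If $k\ge1$ and $\Gamma\ne0$, then almost surely $\hat x_t$ has no limit. For every $\delta>0$ there is $\varepsilon>0$ such that, for each large $T$, with probability at least $1-\delta$,
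$$\max_{t\in\mathcal W_T}\|\hat x_t-\hat x_T\|\ge\varepsilon\qquad\text{and}\qquad\max_{t\in\mathcal W_T}\|D_t-D_T\|\ge\varepsilon T^{3/4}.\tag{4}$$
Also, $\mathbb E\|D_T\|^2=\mathcal O(T^{3/2})$ and $\max_{t\in\mathcal W_T}\mathbb E[\mathcal R_{t,\alpha}]=\Theta(T^{-1/2})$.

**Discussion.** A proportional fair scheduler reacts to the current price. FairRIC reacts to the sum of all past prices, and each price already depends on a sum of past allocations. The curvature of $F_\alpha$ therefore acts as a spring. The only damping comes from the growing normalizations, and the noise replaces the energy that they remove.

By (4), some vBS has a rate error bounded away from zero over a stretch of order $T^{3/4}$ slots. These stretches lengthen as the system ages, although the time-averaged utilities converge. The $T^{-1/2}$ term in [1, Theorem 1] is also attained in one fixed stationary environment.

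## III. The Limit Law for a Single Split

Now let $k=1$, so that one vBS is divided between two PUs. Let $(i,j)$ be the split, and put
$$y^*=x^*_{ij},\qquad y_T=\hat x_{T,ij},\qquad N_T=\sum_{t\le T}(x_{t,ij}-y^*).$$
Here $N_T$ is the surplus of slots that vBS $i$ has spent on PU $j$. Both $Q$ and $\sigma^2:=\Gamma$ are scalars. Define
$$\mathrm{kl}(y)=y^*\log\frac{y^*}y+(1-y^*)\log\frac{1-y^*}{1-y},$$
$$\psi(s)=\frac{\displaystyle\int_0^1[s-\mathrm{kl}(y)]_+^{1/2}\,\frac{dy}{y(1-y)}}{\displaystyle\int_0^1[s-\mathrm{kl}(y)]_+^{1/2}\,dy},\qquad s>0 .$$

**Theorem 2.** In the setting of Theorem 1, let $k=1$ and $\sigma>0$. Then $(y_T,\,N_T/T^{3/4})$ converges in distribution to a pair $(Y,P)$ on $(0,1)\times\mathbb R$ with density proportional to
$$\frac1{y(1-y)}\exp\left(-\frac{5\kappa^2}{2\sigma^2}\int_0^{\mathrm{kl}(y)+Qp^2/(2\kappa)}\psi(s)\,ds\right).\tag{5}$$
Furthermore, $D_T/T^{3/4}$ converges in distribution to $P\cdot AE$, and
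$$\lim_{T\to\infty}\sqrt T\;\mathbb E[\mathcal R_{T,\alpha}]=\frac{\sigma^2}{5\kappa}\,\mathbb E[Y(1-Y)].\tag{6}$$
Almost surely, every point of $[0,1]$ is a limit point of $y_T$.

**Discussion.** The limit holds along deterministic times, with no averaging of iterates. Rescaling $p$ in (5) shows that the law of $Y$ depends only on $y^*$ and $\sigma/\kappa$. With these fixed, a larger curvature $Q$ makes the allocation oscillate faster but does not concentrate it.

The proof involves three time scales. The period has order $T^{3/4}$, the phase is forgotten over order $T^{5/6}$ slots, and the amplitude changes over order $T$ slots.

**Example.** Take $\alpha=1$, two vBSs, a GPU (G) and a CPU (C). Let
$$u_{t,1}(x)=\ell_{t,1}(2x_{1G}+x_{1C}),\qquad u_{t,2}(x)=\ell_{t,2}(2x_{2G}+x_{2C}+2x_{1C}),$$
where the loads $\ell_{t,i}$ are independent and uniform on $\{1/2,3/2\}$. Both vBSs prefer the GPU, and vBS 2 gains when vBS 1 leaves it.

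The optimum is $x^*_{1G}=1/2$, $x^*_{2G}=1$, and Assumption 1 holds. We get $\sigma^2=2/9$ and $Q=8/9$, and the choice $\eta=1/2$ of [1] gives $\kappa^2=23/36$. Linearizing (2), small oscillations have period
$$2\pi\sqrt{4\kappa/Q}\;T^{3/4}\approx 11.9\,T^{3/4}\text{ slots}.$$
After one hour of 1 ms slots, this asymptotic formula gives about 16 minutes.

## IV. Removing the Oscillation

A natural concern is that the oscillation is the cost of protection against arbitrary utilities. In [1], that protection comes from a bound on the primal regret
$$r_t=\max_{x\in\mathcal X^c}\sum_{\tau\le t}g_\tau^\top(x-\hat x_\tau).$$
The controller can observe $r_t$. It can therefore follow a policy designed for stationary traffic until $r_t$ becomes large, as in the test-and-switch method of [6].

**Algorithm 2** Monitored FairRIC for a known horizon $T$

> Run Alg. 1 with step 4 replaced as follows.
> 1. If $r_\tau>\sqrt T\log T$ for some $\tau\le t$, use the original step 4.
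> 2. Otherwise, if $t$ is a power of two, choose $\hat x_{t+1}\in\arg\max_{x\in\mathcal X^c}F_\alpha(\bar U_tx)$.
> 3. Otherwise, keep $\hat x_{t+1}=\hat x_t$.

**Proposition 1.** Alg. 2 has $r_T=\mathcal O(\sqrt T\log T)$ on every sequence of matrices obeying the bounds of Sec. II. If they are i.i.d. and Assumption 1 holds, then for every $k$,
$$\mathbb E\|\hat x_T-x^*\|^2=\mathcal O(1/T),\qquad\mathbb E\|D_T\|^2=\mathcal O(T),\qquad\mathbb E[\mathcal R_{T,\alpha}]=\mathcal O(1/T).$$

**Practical considerations.** The dual step is unchanged, so the decomposition [1, eq. (1)] still applies. It gives FairRIC's adversarial bound up to a factor $\log T$, with the residual $\Sigma_T$ evaluated at the new prices. Alg. 2 solves $\mathcal O(\log T)$ concave programs in total.

## V. Literature Review

**Long-term fairness.** Si Salem et al. [7] introduced the primal-dual approach to long-term α-fairness under adversarial utilities, and showed that vanishing regret needs restrictions on the adversary. The approach was applied to O-RAN in [8] and [1]. Sinha et al. [9] obtain approximate regret guarantees without those restrictions. These analyses bound regret and do not describe the last iterate. Classical gradient schedulers [2], [3] observe the current rates before deciding, unlike FairRIC. Fast rates from re-solving are known in stochastic fair allocation, for example in [10]. Proposition 1 combines that idea with [6], and we include it as a point of comparison.

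**Non-convergence of learning.** The conserved quantity of FTRL in zero-sum games, and its Hamiltonian interpretation, appear in [4], [11]. Our energy is modeled on them. The closest result is that of Muthukumar et al. [5], who rule out almost sure convergence to equilibrium for a class of optimal no-regret learners in $2\times2$ competitive games. Cauvin et al. [12] show that noise drives continuous-time FTRL toward the boundary. Anagnostides et al. [13] construct nonconvex problems on which FTRL does not approach stationarity. Here the objective is concave, and noise and damping balance to give an explicit interior law.

**Stochastic averaging.** Reducing a noisy oscillator to a diffusion of its energy is classical [14]. So is the rapid mixing of phases when the period varies between orbits [15]. We adapt both ideas to a discrete recursion with random learning rates. Some remainders in (2) are as large as the damping, which is why we work with the exact energy $h_t$, where they cancel.

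## VI. Conclusion

Under i.i.d. linear utilities with a nondegenerate optimum, unconstrained FairRIC converges to an integral optimum but keeps oscillating around a noisy fractional one. The resulting lag has order $T^{3/4}$, and for one split its limit law is explicit. For several splits we determined orders of magnitude but no limit law. Nonlinear utilities and the budget-constrained algorithm of [1] are not covered.

## Appendix

### A. Proof of Lemma 1

The norms $\|g_t\|_\infty$ lie between two positive constants. Hence $\eta_t=\Theta(\sqrt t)$ and $\Delta\eta_t=\mathcal O(t^{-1/2})$, deterministically.

Let $x$ be the blockwise softmax of $G/s$, and put $\Phi(G,s)=s\,\mathrm{KL}(x^*\|x)$. Its gradient in $G$ is $x-x^*$, and its Hessian in $G$ is $\mathcal O(1/s)$. Its derivative in $s$ is the entropy of $x$ minus that of $x^*$, which is bounded. Therefore
$$\Delta\Phi(g_{1:t},\eta_t)=w_t^\top U_{t+1}(\hat x_{t+1}-x^*)+\mathcal O(t^{-1/2}).\tag{7}$$
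Since $\Delta\bar u_t=(U_{t+1}\hat x_{t+1}-\bar u_t)/(t+1)$ and $\nabla B(\bar u_t)=w^*-w_t$,
$$\Delta\big(tB(\bar u_t)\big)=(w^*-w_t)^\top(U_{t+1}\hat x_{t+1}-u^*)+\beta_t+\mathcal O(1/t).\tag{8}$$
Here $\beta_t=B(\bar u_t)-\nabla B(\bar u_t)^\top(\bar u_t-u^*)$, which is nonpositive by convexity.

The leading terms of (7) and (8) are bounded. Their conditional means add up to $w^{*\top}A(\hat x_{t+1}-x^*)\le0$. The nonnegative quantity in the lemma is thus at most $\mathcal O(\sqrt t)$ plus a martingale with bounded increments. This proves the first claim.

It follows that $\bar u_t-u^*$ and $w_t-w^*$ are $\mathcal O^*(t^{-1/4})$. Replacing each $w_{\tau-1}$ by $w^*$ leaves sums of i.i.d. terms, so
$$\eta_t^2=\kappa^2t+\mathcal O^*(t^{3/4}),\qquad g_{1:t}=tA^\top w^*+\mathcal O^*(t^{3/4}).$$
The first identity gives the estimate of $\eta_t$. By the second, Assumption 1 and Markov's inequality, each unused PU trails the reference PU by at least $ct$ in $g_{1:t}$, except with probability smaller than every power of $1/t$. Its weight is then at most $e^{-c'\sqrt t}$. ∎

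### B. Proof of Lemma 2

*State.* Restricting to the support of $x^*$ and renormalizing only decreases KL. So $V(q_t)\le\mathrm{KL}(x^*\|\hat x_{t+1})$, and Lemma 1 gives
$$q_t=\mathcal O^*(1),\qquad \hat x_{t+1}=x(q_t)+\mathcal O^*(t^{-2}).$$
Both $D_t$ and $t(\bar u_t-u^*)$ differ from $\sum_{\tau\le t}A(\hat x_\tau-x^*)$ by martingales with bounded increments. This proves the first part of (1), and also
$$\bar u_t-u^*=t^{-1/4}AEp_t+\mathcal O^*(t^{-1/2}).$$
As $AE$ is injective, $p_t=\mathcal O^*(1)$. Put $K_t=\frac12p_t^\top Qp_t$. Taylor expansion at $u^*$ yields
$$B(\bar u_t)=\frac{K_t}{\sqrt t}+\mathcal O^*(t^{-3/4}),\qquad \beta_t=-\frac{K_t}{\sqrt t}+\mathcal O^*(t^{-3/4}),$$
$$E^\top A^\top w_t=-t^{-1/4}Qp_t+\mathcal O^*(t^{-1/2}).\tag{9}$$
The second part of (1) follows.

*Fast motion.* Let $\gamma=E^\top g_{t+1}$. By the definitions,
$$\Delta p_t=t^{-3/4}\nabla V(q_t)+\mathcal O^*(1/t),\qquad \Delta q_t=\frac{\gamma-q_t\Delta\eta_t}{\eta_{t+1}}=\frac\gamma{\eta_t}+\mathcal O^*(1/t).$$
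The mean $\mathbb E_t\gamma$ is given by (9). This proves (2), with $\xi_{t+1}=\big((\gamma-\mathbb E_t\gamma)/\eta_t,\,0\big)$.

*Slow motion.* Expanding $V$ at $q_t$ gives
$$\Delta\big(\eta_tV(q_t)\big)=\nabla V^\top\gamma+\frac{\gamma^\top\nabla^2V\,\gamma}{2\eta_t}+(V-q_t^\top\nabla V)\Delta\eta_t+\mathcal O^*(1/t).$$
Here $\gamma=\zeta_{t+1}+\mathcal O^*(t^{-1/4})$. Also $\Delta\eta_t=\eta^2\|g_{t+1}\|_\infty^2/(\eta_t+\eta_{t+1})$, so
$$\mathbb E_t\Delta\eta_t=\frac{\kappa}{2\sqrt t}+\mathcal O^*(t^{-3/4}).$$
Now add (8). Up to $\mathcal O^*(t^{-2})$, the two leading terms have total conditional mean
$$w_t^\top AE\nabla V+(w^*-w_t)^\top AE\nabla V=w^{*\top}AE\nabla V=0 .$$
For $\mathcal E_t=\sqrt t\,h_t$ we obtain $\Delta\mathcal E_t=\nabla V^\top\zeta_{t+1}+\mathcal O^*(t^{-1/4})$ and
$$\sqrt t\,\mathbb E_t\Delta\mathcal E_t=\frac{\operatorname{tr}(\Gamma\nabla^2V)}{2\kappa}+\frac\kappa2(V-q_t^\top\nabla V)-K_t+\mathcal O^*(t^{-1/4}).$$
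Substitute these into $\Delta h_t=t^{-1/2}\Delta\mathcal E_t-h_t/(2t)+\mathcal O^*(t^{-3/2})$ and use (1). This gives the bound on $\Delta h_t$ and (3). ∎

### C. Proof of Theorem 1

*Step 1: Regret in terms of lag.* By uniqueness, $A$ vanishes on no nonzero feasible direction at $x^*$. These directions form a closed cone, so
$$F_\alpha(u^*)-F_\alpha(Ax)\ge B(Ax)\ge c\|x-x^*\|^2\qquad\text{on }\mathcal X^c .$$
The function $F_\alpha(\bar U_Tx)-F_\alpha(Ax)$ is $C\|\bar U_T-A\|$-Lipschitz in $x$. Hence every maximizer $x^\circ_T$ of $F_\alpha(\bar U_Tx)$ satisfies
$$\|x_T^\circ-x^*\|\le C\|\bar U_T-A\|,\tag{10}$$
and its value exceeds $F_\alpha(\bar U_Tx^*)$ by at most $C\|\bar U_T-A\|^2$. The expected benchmark is therefore $F_\alpha(u^*)+\mathcal O(1/T)$, and
$$\mathbb E[\mathcal R_{T,\alpha}]=\mathbb E\,B(u^*+D_T/T)-\mathbb E[w^{*\top}D_T]/T+\mathcal O(1/T).\tag{11}$$
Only mass outside the support of $x^*$ contributes to $\mathbb E[w^{*\top}D_T]$, so this term is $\mathcal O(1)$ by Lemma 1.

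If $k=0$, Lemma 1 gives $\hat x_t-x^*=\mathcal O^*(t^{-2})$, and hence $D_T=\mathcal O^*(\sqrt T)$. Part (i) follows from Borel–Cantelli and (11). If $k\ge1$, then (1) and (11) give
$$\sqrt T\,\mathbb E[\mathcal R_{T,\alpha}]=\tfrac12\mathbb E[p_T^\top Qp_T]+\mathcal O(T^{-1/4}).\tag{12}$$
Together with (1), this proves the upper bounds in (ii).

*Step 2: The energy is rarely small.* Since $\Gamma\neq0$ and $\nabla^2V(q^*)$ is positive definite, $b_0:=b(q^*,0)/2$ is positive. There is $C_0$ such that, everywhere,
$$a\le C_0H,\qquad b\ge b_0-C_0H .$$
The first bound holds because $V\ge0$ has bounded Hessian. The second holds near $(q^*,0)$ by continuity, and elsewhere because $|b|\le C(1+H)$.

Fix $\Lambda>0$, and solve $\lambda'=-C_0(\lambda+\lambda^2)$ with $\lambda(0)=\Lambda$. For $T/e\le t\le T$, put $\lambda_t=\lambda(\log(T/t))$ and $f_t=e^{-\lambda_th_t}$. By Taylor's formula, (1) and (3),
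$$\begin{aligned}\mathbb E_t\Delta f_t&=\frac{f_t}t\Big(-C_0(\lambda_t+\lambda_t^2)H-\lambda_tb+\tfrac12\lambda_t^2a\Big)+\mathcal O^*(t^{-5/4})\\&\le-\frac{b_0\lambda_t}{t}f_t+\mathcal O^*(t^{-5/4}).\end{aligned}$$
We have $(\log(1+\lambda))'=-C_0\lambda$ and $\lambda(1)\le1/C_0$. Iterating the last inequality therefore gives
$$\limsup_T\mathbb E\,e^{-\Lambda h_T}\le\exp\Big(-b_0\int_0^1\lambda\Big)\le\Big(\frac{1+1/C_0}{1+\Lambda}\Big)^{b_0/C_0}.$$
This tends to zero as $\Lambda\to\infty$, and $\mathbb P(h_T\le1/\Lambda)\le e\,\mathbb Ee^{-\Lambda h_T}$. Since $z_T$ is tight, there is a compact set $\mathcal K$, not containing $(q^*,0)$, with $\mathbb P(z_T\in\mathcal K)\ge1-\delta/2$ for all large $T$.

*Step 3: Positive energy forces motion.* Let $\mathrm{Fl}_s$ be the flow of $v$, and fix $L>0$. Over $LT^{3/4}$ slots starting at $T$, the partial sums of the $\xi_t$ are uniformly $\mathcal O(T^{-1/8})$ in $L^2$, by Doob's inequality. The remainders in (2) add up to $\mathcal O^*(T^{-1/4})$. Gronwall's inequality gives
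$$\max_{n\le LT^{3/4}}\big\|z_{T+n}-\mathrm{Fl}_{n/T^{3/4}}(z_T)\big\|\to0\quad\text{in probability}.\tag{13}$$

If either $q$ or $p$ is constant along the flow on a time interval, the orbit is the rest point $(q^*,0)$. By compactness, three quantities are therefore bounded away from zero for starting points in $\mathcal K$: the largest displacement of $x(q)$ over $s\in[0,1]$, that of $AEp$, and $\int_0^1p^\top Qp\,ds$.

With (1) and (13), the first two bounds prove (4). The third shows that the average of $\mathbb E[p_t^\top Qp_t]$ over $\mathcal W_T$ is bounded below, and (12) gives the regret lower bound. Finally, if $\hat x_t$ converges, then the first inequality in (4) fails for all large $T$. By Fatou's lemma this event has probability at most $\delta$, for every $\delta>0$. ∎

### D. Proof of Theorem 2

*Step 1: Orbits.* The map $r(q)=\operatorname{sign}(q-q^*)\sqrt{2\kappa V(q)}$ is an analytic diffeomorphism of $\mathbb R$. In the coordinates $(r,\sqrt Q\,p)$, the orbit $H=h$ is the circle of radius $\sqrt{2h}$, traversed at angular speed $\sqrt Q\,r'(q)/\kappa>0$.

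Let $2\pi/\Omega(h)$ be its period, and let $\bar f(h)$ be the time average of a function $f$ over it. The functions $\Omega,\bar a,\bar b$ are even and analytic in the radius, hence analytic in $h\in[0,\infty)$. Since $|\dot p|\le1$, the period tends to infinity with $h$. Thus $\Omega$ is not constant, and $\Omega'$ has only isolated zeros.

Away from the rest point, choose a smooth phase $\varphi$ modulo $2\pi$ with $v\cdot\nabla\varphi=\Omega(H)$. Put
$$\mathcal S(h)=\iint_{H\le h}dq\,dp,\qquad\mathcal C(h)=\iint_{H\le h}V''(q)\,dq\,dp .$$
The flow preserves area, so $dq\,dp=\mathcal S'(h)\,dh\,d\varphi/2\pi$. By the divergence theorem, the orbit average of $X\cdot\nabla H$ equals $\frac1{\mathcal S'}\iint_{H\le h}\operatorname{div}X$ for every smooth field $X$. Taking $X=(V',0)$, $(q/2,3p/4)$ and $(0,p)$ gives
$$\bar a=\frac{\sigma^2\mathcal C}{\kappa\mathcal S'},\qquad\bar b=\frac{\sigma^2\mathcal C'}{2\kappa\mathcal S'}-\frac{5\mathcal S}{4\mathcal S'},\qquad\overline{Qp^2}=\frac{\mathcal S}{\mathcal S'}.\tag{14}$$

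Let $f$ be bounded and continuous. Its average along the flow over $[0,L]$ is within $\mathcal O(1/L)$ of $\bar f(H)$, uniformly on compact sets. By (13) and tightness, with $n=\lfloor LT^{3/4}\rfloor$,
$$\lim_{L\to\infty}\limsup_{T\to\infty}\;\mathbb E\,\Big|\frac1n\sum_{t=T}^{T+n-1}\big(f(z_t)-\bar f(H(z_t))\big)\Big|=0 .\tag{15}$$

*Step 2: The law of the energy.* Fix $M$, and consider the interpolated processes $s\mapsto h_{Te^s}$ on $[-M,0]$. Lemma 2 and Burkholder's inequality give $\mathbb E|h_{t'}-h_t|^4\le C((t'-t)/t)^2$ for $t\le t'\le2t$. So these processes are tight.

For smooth, compactly supported $\chi$, (1) and (3) give
$$\mathbb E_t\Delta\chi(h_t)=\frac1t\Big(\chi'(H)\,b+\tfrac12\chi''(H)\,a\Big)(z_t)+\mathcal O^*(t^{-5/4}).$$
Apply (15) on consecutive blocks, on each of which $1/t$ is asymptotically constant. Every subsequential limit then solves the martingale problem of
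$$dh=\bar b(h)\,ds+\sqrt{\bar a(h)}\,dW_s .\tag{16}$$
The functions $\bar a,\bar b$ are locally Lipschitz on $[0,\infty)$ and grow at most linearly. By the Yamada–Watanabe and comparison theorems, solutions are unique in law and monotone in the initial value [16, V.40, V.43].

Define
$$\rho(h)=\exp\Big(-\frac{5\kappa}{2\sigma^2}\int_0^h\frac{\mathcal S}{\mathcal C}\Big).$$
By (14), the generator of (16) is $\chi\mapsto\frac{\sigma^2}{2\kappa\mathcal S'\rho}(\mathcal C\rho\chi')'$. Since $V''\le1/4$, we have $\mathcal S/\mathcal C\ge4$, so $\rho$ decays at least exponentially. The functions $\mathcal S,\mathcal C$ grow polynomially, and $\mathcal C(h)=\Theta(h)$ near zero. Hence the scale density $1/(\mathcal C\rho)$ is integrable at neither endpoint, while the speed density $\mathcal S'\rho$ is integrable.

The diffusion is therefore positive recurrent on $(0,\infty)$, and it leaves $0$ because $\bar b(0)>0$. From every starting point, its law converges to the probability measure $\mu$ with density proportional to $\mathcal S'\rho$ [16, V.54]. By monotonicity, this convergence is uniform over bounded sets of starting points. The initial values $h_{Te^{-M}}$ are tight uniformly in $M$. Letting $M\to\infty$ shows that $h_T$ converges in law to $\mu$.

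*Step 3: The law of the phase.* Fix $\ell>0$, and put $n=\lfloor\ell T^{5/6}\rfloor$, $t_0=T-n$ and $h^0=h_{t_0}$. By Lemma 2,
$$\max_{t_0\le t\le T}|h_t-h^0|=\mathcal O^*\big(\sqrt{n/T}\big).$$
We work on the event that $h^0$ lies in a fixed compact subinterval of $(0,\infty)$. Stop the process if $H(z_t)$ leaves a slightly larger such interval. This happens with probability tending to zero, and until then the derivatives of $\varphi$ are bounded.

Apply Taylor's formula to $\varphi$ and use (2). The martingale terms sum to order $\sqrt{n/T}$, and the remainders to order $n/T$. Replacing $H(z_t)$ by $h_t$ costs another term of order $n/T$, by (1). So, modulo $2\pi$,
$$\varphi(z_T)=\varphi(z_{t_0})+\sum_{t=t_0}^{T-1}t^{-3/4}\,\Omega(h_t)+o_{\mathbb P}(1).$$
Expand $\Omega$ at $h^0$. The quadratic remainder and the predictable part of $h_t-h^0$ are both $\mathcal O^*(n/T)$. Their total contribution has order $n^2T^{-7/4}=\mathcal O(T^{-1/12})$. Hence
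$$\varphi(z_T)=\varphi^0+\Omega'(h^0)\,\Xi+o_{\mathbb P}(1),\qquad\Xi=\sum_{t=t_0}^{T-1}c_t(\Delta h_t-\mathbb E_t\Delta h_t),$$
where $\varphi^0$ is known at time $t_0$ and $c_t=\sum_{t<\tau<T}\tau^{-3/4}$.

Since $n\gg T^{3/4}$, we can apply (15) blockwise to $a$. With (3), the predictable variance of $\Xi$ is
$$\sum_t\frac{c_t^2\,a(z_t)}t+o_{\mathbb P}(1)=\frac{\ell^3}3\,\bar a(h^0)+o_{\mathbb P}(1).$$
The third absolute moments of its terms sum to $\mathcal O(T^{-5/12})$. By the martingale central limit theorem [17, Cor. 3.1], applied conditionally on the first $t_0$ slots, $\Xi$ is asymptotically centered Gaussian with this variance.

Let $\chi$ be continuous with compact support in $(0,\infty)$, and let $m\ne0$ be an integer. We conclude that
$$\limsup_T\big|\mathbb E\,\chi(h_T)e^{\mathrm im\varphi(z_T)}\big|\le\int|\chi|\,\exp\!\Big(-\frac{m^2\ell^3}{6}\,\Omega'^2\,\bar a\Big)\,d\mu .$$
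As $\Omega'^2\bar a>0$ $\mu$-almost everywhere, the right side tends to zero when $\ell\to\infty$. Thus the phase is asymptotically uniform and independent of the energy.

*Step 4: Conclusions.* By Steps 1–3, $z_T$ converges in law to the density proportional to $\rho(H(q,p))$. Substitute $y=e^q/(1+e^q)$. Then $V=\mathrm{kl}(y)$, $V''dq=dy$ and $(\mathcal S/\mathcal C)(\kappa s)=\psi(s)$, which gives (5).

This is also the limit law of $(y_T,N_T/T^{3/4})$. Indeed, $\hat x_T-x(q_T)\to0$ in probability, and $N_T=T^{3/4}p_T+\mathcal O^*(\sqrt T)$. The limit of $D_T/T^{3/4}$ follows from (1).

Integration by parts gives
$$\int\mathcal S\rho=-\frac{2\sigma^2}{5\kappa}\int\mathcal C\rho'=\frac{2\sigma^2}{5\kappa}\int\mathcal C'\rho .$$
By (14), this says $\mathbb E[QP^2]=\frac{2\sigma^2}{5\kappa}\mathbb E[Y(1-Y)]$. Since $p_T^2$ is uniformly integrable, (12) yields (6).

Finally, fixing the first $s$ matrices changes only the constants in the estimates above, so the same limit holds conditionally on them. For every nonempty open interval $\mathcal J\subset(0,1)$,
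$$\mathbb P(y_T\in\mathcal J\text{ infinitely often}\mid U_1,\dots,U_s)\ge\mathbb P(Y\in\mathcal J)>0\qquad\text{for all }s .$$
By Lévy's zero-one law, this event has probability one. Taking all rational intervals proves the last claim. ∎

### E. Proof of Proposition 1

The potential
$$\eta_t\sum_i\log\sum_je^{g_{1:t,ij}/\eta_t}-\sum_{\tau\le t}g_\tau^\top\hat x_\tau$$
lies between $r_t$ and $r_t+\eta_tI\log J$. When the monitor fires, it is $\mathcal O(\sqrt T\log T)$. Afterwards it grows by $\mathcal O(t^{-1/2})$ per slot, by the expansion used for (7). This proves the worst-case claim.

For i.i.d. matrices, first run the algorithm without the monitor. By Azuma's inequality, with probability $1-\mathcal O(T^{-2})$, the partial sums of
$$U_\tau-A,\qquad(U_\tau-A)\hat x_\tau,\qquad(U_\tau-A)^\top w_{\tau-1},\qquad w_{\tau-1}^\top(U_\tau-A)\hat x_\tau$$
are $\mathcal O(\sqrt{t\log T})$ for all $t\le T$. On this event, (10) shows that $\hat x_t-x^*$, and then $w_t-w^*$, are $\mathcal O(\sqrt{\log T/t})$. Since $w^{*\top}A(x-x^*)\le0$ on $\mathcal X^c$, we get $\max_{t\le T}r_t=\mathcal O(\sqrt{T\log T})$. So the monitor fires with probability $\mathcal O(T^{-2})$, which affects none of the claimed bounds.

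Without the monitor, (10) gives $\mathbb E\|\hat x_t-x^*\|^2=\mathcal O(1/t)$. Minkowski's inequality then gives $\mathbb E\|D_T\|^2=\mathcal O(T)$.

When $\|\bar U_t-A\|$ is below a fixed constant, the gradient of $F_\alpha(\bar U_tx)$ at $x_t^\circ$ is close to $A^\top w^*$. By Assumption 1 and first-order optimality, $x^\circ_t$ then lies on the support of $x^*$. This fails with probability exponentially small in $t$, so $\mathbb E[w^{*\top}D_T]=\mathcal O(1)$. Equation (11) completes the proof. ∎
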